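# An Entropic Limit for Multilevel Risk-Averse Stochastic Programs with Mixing Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilevel models reconcile coherence, law invariance and time consistency in stochastic programming. Each stage minimizes the risk of the total remaining cost, given that all later stages do the same. Such models are NP-hard with only three stages. This paper determines how they behave with many stages, for Markov plans in problems with bounded costs, uniformly mixing dynamics and nonlattice noise.

Let the risk measure be law invariant, coherent, and finite on some $L^p$ with $p<\infty$. We show that the multilevel objective with $n$ stages remaining equals a nested *entropic* objective, up to a decision-independent constant and an error $o(n^{-1/2})$. Risk aversion itself affects the comparison of decisions at order $n^{-1/2}$. Under a Cramér-type condition the error is $O(1/n)$, and this rate is sharp. The entropic parameter is the risk of a standard normal variable divided by the standard deviation of the cost-to-go. For convex data, one backward pass of convex stage problems therefore solves the multilevel model to this accuracy.

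For stationary data we also compute the value of the $T$-stage multilevel model up to $o(\sqrt T)$. Finally, we show that an entropic model with a suitable constant parameter comes within an additive constant of every Markov plan, as judged by the original risk measure. It can beat the multilevel solution by order $\sqrt T$.

## 1 Introduction

A risk-averse planner would like an objective that is coherent, depends only on the distribution of total cost, and is time consistent. Only expectation and the worst outcome have all three properties (Shapiro 2012). Giving up scale invariance adds the entropic risk measures and nothing else (Kupper and Schachermayer 2009). The usual response is to give up law invariance and nest one-step risk measures (Ruszczyński 2010).

Eckstein, Eskandani and Fan (2014) proposed another response, in the spirit of the consistent planning of Strotz (1955). Every stage applies the preferred risk measure $\rho$ to the total remaining cost, and multilevel constraints require later decisions to be optimal for their own problems. They proved that the resulting models are NP-hard with three stages. They also suggested that approximation methods might be needed, and that entropic measures might serve as time-consistent approximations to other formulations. Their work leaves open what the model prescribes when there are many stages, and whether one can find its prescription without multilevel optimization.

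This paper answers both questions for systems with bounded costs that forget their initial state and are subject to nonlattice noise. We consider Markov plans. These include the solution of Eckstein et al. whenever the recourse problems have unique solutions. Let $\kappa$ be the risk that $\rho$ assigns to a standard normal variable, and let $\sigma_{n-1}$ be the standard deviation of the cost of the last $n-1$ stages. Our main result, Proposition 6, says that a planner with $n$ stages remaining ranks decisions as a nested entropic planner with parameter

$$\theta_n=\kappa/\sigma_{n-1}$$

would, up to an error $o(n^{-1/2})$. This holds for every law-invariant coherent $\rho$ that is finite on some $L^p$ with $p<\infty$. The error bound does not depend on the size or dimension of the state and decision spaces.

In this regime, imposing time consistency through the constraints thus leads back to the entropic family, and $\rho$ matters only through the number $\kappa$. The entropic recursion preserves convexity. It is also scale invariant, because $\theta_n$ adjusts to the unit of cost. We use the same analysis to evaluate stationary multilevel models and to compare them with simpler alternatives.

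Several earlier results are related. Iancu et al. (2015) and Asamov and Ruszczyński (2015) approximate a static risk measure by nested coherent ones. Hau et al. (2023) optimize the entropic value-at-risk of Ahmadi-Javid (2012) over a grid of entropic parameters. Marthe et al. (2025) search among entropic-optimal plans for one with good average value at risk, using Chernoff bounds as motivation. These papers concern the first-stage objective, not the multilevel model.

On the probabilistic side, central limit theorems for inhomogeneous chains go back to Dobrushin (1956), and Arlotto and Steele (2016) apply them to dynamic programs. Error rates, including rates in transport distances, appear in Dolgopyat and Hafouta (2023) and Hafouta and Williams (2025). A normal approximation of this kind determines risk up to $O(1)$. That is too coarse here, since the entire effect of one decision is $O(1)$.

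We instead compare the cost-to-go with a *rescaled copy of the next stage's cost-to-go*. Translation equivariance and positive homogeneity say exactly how rescaling changes risk, so no differentiability of $\rho$ is needed. The comparison uses transform methods in the tradition of Esseen (1945) and Nagaev (1957).

Section 2 describes the setting, and Section 3 states the main result. Sections 4–6 prove it. Section 7 studies optimal values, Section 8 gives examples, and Section 9 concludes.

## 2 Risk Measures and Problem Setting

### 2.1 Risk measures

Random variables represent costs. A risk measure is *coherent* if it is monotone, convex, positively homogeneous and translation equivariant.

**Assumption 1 (RISK MEASURE)** *For some $p\in[1,\infty)$, $\rho$ is a real-valued law-invariant coherent risk measure on $L^p$ of an atomless probability space, and $\rho$ is not the expectation.*

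Examples include the mean-semideviation $\mathrm{MSD}_\gamma(Y)=\mathbb EY+\gamma\,\mathbb E[Y-\mathbb EY]_+$ with $\gamma\in(0,1]$, its higher-order versions, and, for $\alpha<1$, the average value at risk

$$\mathrm{AVaR}_\alpha(Y)=\min_{m\in\mathbb R}\big\{m+\alpha^{-1}\mathbb E[Y-m]_+\big\}.\tag{1}$$

The minimum is attained at a $(1-\alpha)$-quantile of $Y$ (Rockafellar and Uryasev 2002). We set $\mathrm{AVaR}_1=\mathbb E$.

By the representation theorem of Kusuoka (2001), in the $L^p$ form given by Shapiro (2013), there is a set $\mathcal M$ of probability measures on $(0,1]$ such that

$$\rho(Y)=\sup_{\nu\in\mathcal M}\int \mathrm{AVaR}_\alpha(Y)\,\nu(d\alpha)\qquad\forall\,Y\in L^p.\tag{2}$$

Let $G$ be standard normal and put $\kappa=\rho(G)$. By (2), $\kappa>0$. For example, $\mathrm{MSD}_\gamma$ has $\kappa=\gamma/\sqrt{2\pi}$.

The *entropic* measure is $\mathrm{Ent}_\theta(Y)=\theta^{-1}\log\mathbb Ee^{\theta Y}$ for $\theta>0$, with $\mathrm{Ent}_0=\mathbb E$. It is convex and monotone in $Y$ and nondecreasing in $\theta$. For fixed $\theta$ it has the tower property.

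### 2.2 Plans and the multilevel model

We number the stages backwards, $n=T,\ldots,1$, so that $n$ counts the stages remaining. At stage $n$ the planner observes a state $x_n$ and chooses $a_n\in A_n(x_n)$. A disturbance $\xi_n$ then determines the cost and the next state:

$$Z_n=c_n(x_n,a_n,\xi_n),\qquad x_{n-1}=f_n(x_n,a_n,\xi_n).$$

The disturbances are independent, all spaces are standard Borel, and all maps are measurable. Costs are bounded, and we choose units so that $|c_n|\le1$.

A *plan* is a sequence $\pi$ of measurable rules with $\pi_n(x)\in A_n(x)$. All plans in this paper are therefore Markov. Given a plan, let $S_n(x,a)=Z_n+\cdots+Z_1$ be the cost of starting at $x_n=x$, choosing $a$, and then following $\pi$. Write $\mu_n(x,a)$ and $v_n(x,a)$ for its mean and variance. We omit $a$ when $a=\pi_n(x)$, and set $S_0=0$.

**Definition 2 (MULTILEVEL SOLUTIONS)** *Let $Q_n(x,a)=\rho\big(S_n(x,a)\big)$. Given tolerances $\eta_n\ge0$, a plan is an $\eta$-solution of the multilevel model if*

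$$Q_n\big(x,\pi_n(x)\big)\le Q_n(x,a)+\eta_n\qquad\forall\,n,\ x,\ a\in A_n(x).\tag{3}$$

*It is an exact solution if this holds with $\eta=0$.*

In the model of Eckstein et al. (2014, Section 3), each node of the scenario tree minimizes the conditional risk of the remaining cost. It does so over its own decision and over continuations that are optimal at its children. Costs already known at the node do not affect this choice, by translation equivariance. If the minimizers in (3) are unique, induction on $n$ shows that their model has a unique solution, which is the exact solution of Definition 2.

Uniqueness is generic when states and decisions are finite in number. Indeed, adding a constant $d_n(x,a)$ to $c_n(x,a,\cdot)$ shifts $Q_n(x,a)$ by that constant and leaves the later stages unchanged. By induction and Fubini's theorem, ties occur only for a null set of such constants.

### 2.3 Assumptions on the dynamics

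Fix an integer $k\ge1$. The next two conditions are required for every plan and every $n\ge k$.

**Assumption 3 (MIXING)** *There is $\delta\in(0,1]$ such that, for all states $x,x'$, the laws of $x_{n-k}$ given $x_n=x$ and given $x_n=x'$ have total variation distance at most $1-\delta$.*

**Assumption 4 (NONLATTICE NOISE)** *There is a continuous function $r:(0,\infty)\to[0,1)$ such that*

$$\Big|\mathbb E\big[e^{iu(Z_n+\cdots+Z_{n-k+1})}g(x_{n-k})\,\big|\,x_n=x\big]\Big|\le r(|u|)\tag{4}$$

*for all $x$, all real $u\ne0$, and all measurable complex $g$ with $|g|\le1$. The noise is called* strongly nonlattice *if also $\sup_{u\ge1}r(u)<1$.*

Assumption 3 holds if, with probability at least $\delta$, a run of $k$ disturbances resets the state whatever the decisions. A stock may sell out or spoil, for example. It also holds if the transition densities overlap uniformly.

Assumption 4 holds if each stage cost contains an additive term that is independent of everything else and has a fixed nonlattice law. Three values whose gaps have an irrational ratio suffice, so finite scenario trees are allowed. If the term has a density, the noise is strongly nonlattice.

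Throughout, $C$ denotes a constant that may change from line to line. Constants, $O(\cdot)$ terms and the meaning of "large $n$" depend only on $(\rho,k,\delta,r)$, unless stated otherwise.

## 3 A Self-Calibrating Entropic Recursion

Fix any reference state $x^\circ$, and let $\sigma_n^2=v_n(x^\circ)$.

**Definition 5 (ENTROPIC RECURSION)** *Given a plan, let $\theta_n=\kappa/\sigma_{n-1}$, with $\theta_n=0$ if $\sigma_{n-1}=0$. Set $U_0=0$ and*

$$H_n(x,a)=\mathrm{Ent}_{\theta_n}\Big(c_n(x,a,\xi_n)+U_{n-1}\big(f_n(x,a,\xi_n)\big)\Big),\qquad U_n(x)=H_n\big(x,\pi_n(x)\big).\tag{5}$$

*The plan is an $\eta$-solution of the entropic recursion if it satisfies (3) with $H_n$ in place of $Q_n$.*

Both $\theta_n$ and $H_n$ depend only on $\pi_1,\ldots,\pi_{n-1}$. The recursion can thus be solved in one pass: compute $\sigma_{n-1}$ from the rules already found, and then minimize $H_n(x,\cdot)$ to obtain $\pi_n$. Multiplying all costs by $\lambda>0$ divides $\theta_n$ by $\lambda$ and leaves the exact solutions unchanged.

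**Proposition 6 (MAIN RESULT)** *Under Assumptions 1, 3 and 4, there are a constant $C$ and a sequence $\varepsilon_n\to0$, depending only on $(\rho,k,\delta,r)$, with the following property. For every plan, every stage $n$, every state $x$ and every $a\in A_n(x)$,*

$$\big|Q_n(x,a)-H_n(x,a)-b_n\big|\le \frac{C\varepsilon_n}{\sqrt n},\tag{6}$$

*where $b_n=\rho\big(S_{n-1}(x^\circ)\big)-U_{n-1}(x^\circ)$ does not depend on $(x,a)$. If the noise is strongly nonlattice, the right-hand side is $O(1/n)$.*

The proof is completed in Section 6. We first record what the result means for solving the model.

**Corollary 7** *Under the same assumptions, an $\eta$-solution of either model is an $\eta'$-solution of the other, where $\eta'_n=\eta_n+2C\varepsilon_n/\sqrt n$.*

*Suppose also that states and decisions are vectors, each set $\{(x,a):a\in A_n(x)\}$ is convex, $c_n$ is convex in $(x,a)$, and $f_n$ is affine in $(x,a)$. Then along an exact solution of the entropic recursion, every stage problem is convex.*

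*Proof.* The first statement follows by applying (6) to two decisions. For the second, suppose $U_{n-1}$ is convex. Then $H_n$ is jointly convex, since $\mathrm{Ent}_{\theta_n}$ is convex and monotone. Minimizing over $a$ gives a convex $U_n$. □

Assumptions 1, 3 and 4 are in force through Section 7. Changing $\pi_n$ at the single state $x$ produces another plan with the same later rules. Hence an estimate proved for $S_n(x)$ or $U_n(x)$ under all plans also holds for $S_n(x,a)$ or $H_n(x,a)$. We use this observation to suppress $a$.

## 4 Cumulants of the Cost-to-Go

Let $P_ng(x)=\mathbb E[g(x_{n-1})\mid x_n=x]$ and $\operatorname{osc}g=\sup_{x,x'}|g(x)-g(x')|$. For real or complex $g$, Assumption 3 gives Dobrushin's inequality

$$\operatorname{osc}(P_n\cdots P_{n-j+1}g)\le(1-\delta)^{\lfloor j/k\rfloor}\operatorname{osc}g.\tag{7}$$

Consequently, if $g_n=P_ng_{n-1}+h_n$ for $n>m$, then

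$$\operatorname{osc}g_n\le(1-\delta)^{\lfloor (n-m)/k\rfloor}\operatorname{osc}g_m+\sum_{j=0}^{n-m-1}(1-\delta)^{\lfloor j/k\rfloor}\operatorname{osc}h_{n-j}.\tag{8}$$

The coefficients in the sum add up to at most $L=k/\delta$.

Since $n/(n-j)\le j+1$, the bound (8) also preserves rates of decay. If $\operatorname{osc}g_k=O(1)$ and $\operatorname{osc}h_n=O(n^{-b})$ for $n>k$, where $b\in\{1/2,1\}$, then $\operatorname{osc}g_n=O(n^{-b})$.

**Proposition 8** *There are constants $z_0\in(0,1)$ and $\underline v,\overline v>0$ such that the following hold for all plans, all $n\ge1$ and all states $x,x'$.*

*(a) Both $\mu_n(x)-\mu_{n-1}(x')$ and $v_n(x)-v_{n-1}(x')$ are $O(1)$. For complex $|z|\le z_0$,*

$$\mathbb Ee^{zS_n(x)}=\exp\big(\mu_n(x)z+\tfrac12v_n(x)z^2+\Gamma_n(x;z)\big),$$

*where $\Gamma_n$ is analytic in $z$ and*

$$|\Gamma_n^{(j)}(x;z)|\le Cn|z|^{3-j}\quad(j=0,1,2),\qquad|\Gamma_n(x;z)-\Gamma_{n-1}(x';z)|\le C|z|^3.\tag{9}$$

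*(b) If $n\ge k$, then $\underline v\,n\le v_n(x)\le\overline v\,n$.*

*(c) For real $s\ge0$ and $u\ne0$,*

$$\big|\mathbb Ee^{(s+iu)S_n(x)}\big|\le e^{ks}\big(r(|u|)+e^{ks}-1\big)^{\lfloor n/k\rfloor}.\tag{10}$$

*Proof.* Put $\omega=1/(32L)$ and $z_0=\omega/(8L)$. On the disk $|z|<2z_0$ we construct analytic logarithms $K_n(x;z)$ of $\mathbb Ee^{zS_n(x)}$ with $K_n(x;0)=0$ and $\operatorname{osc}K_n(\cdot;z)\le\omega$.

Start with $K_0=0$. Given $K_{n-1}$ and $x_n=x$, let $X=zZ_n+K_{n-1}(x_{n-1};z)$. Then $|X-\mathbb EX|\le2|z|+\omega\le2\omega$, so

$$|\mathbb Ee^{X-\mathbb EX}-1|\le4\omega^2.$$

The principal logarithm $R_n(x;z)$ of $\mathbb Ee^{X-\mathbb EX}$ is therefore analytic, and $|R_n|\le8\omega^2$. Define

$$K_n=P_nK_{n-1}+z\,\mathbb E[Z_n\mid x_n=\cdot\,]+R_n.$$

By (8) with $m=0$, we have $\operatorname{osc}K_n\le L(4z_0+16\omega^2)=\omega$. This completes the induction.

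The construction gives

$$|K_n(x;z)-K_{n-1}(x';z)|\le\omega+2z_0+8\omega^2\le1,$$

and hence $|K_n|\le n$. Cauchy's estimates applied to these two bounds yield (a) and the upper bound in (b).

For the lower bound, condition on $x_n,x_{n-k},x_{n-2k},\ldots$. The costs of the intervening blocks are then independent, and the law of each depends only on its two end states. Consider a full block with cost $B$ and a given initial state. Let $\varphi$ be the conditional expectation of $e^{iB}$ given its final state.

Taking $g=\bar\varphi/|\varphi|$ in (4), with $g=0$ where $\varphi=0$, gives $\mathbb E|\varphi|\le r(1)$. On the other hand, $|\varphi|\ge1-\frac12\operatorname{Var}(B\mid\text{end states})$. Each full block thus has expected conditional variance at least $2(1-r(1))$. Hence $v_n(x)\ge2(1-r(1))\lfloor n/k\rfloor$, which proves (b).

Finally, $|e^{sB}-1|\le e^{ks}-1$. So (4) remains true with $s+iu$ in place of $iu$ if we add $e^{ks}-1$ to its right-hand side. Applying this to each full block, and bounding the remaining stages by $e^{ks}$, proves (c). □

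Three consequences will be used repeatedly. The quantities $\operatorname{osc}\mu_n$ and $\operatorname{osc}v_n$ are bounded. For $n>k$, $\theta_n$ is of exact order $n^{-1/2}$. For the same $n$, $\theta_{n+1}-\theta_n=O(n^{-3/2})$.

## 5 The Risk of One Additional Stage

Fix a plan, a large $n$ and a state $x$. Put $\sigma^2=v_n(x)$ and $\lambda=\sigma/\sigma_{n-1}=1+O(1/n)$. We compare three variables with mean zero and variance $\sigma^2$:

$$Y_0=S_n(x)-\mu_n(x),\qquad Y_1=\sigma G,\qquad Y_2=\lambda\big(S_{n-1}(x^\circ)-\mu_{n-1}(x^\circ)\big).$$

For $|z|\le z_0/2$, write

$$M_j(z)=\mathbb Ee^{zY_j}=\exp\big(\sigma^2z^2/2+E_j(z)\big).$$

Here $E_0=\Gamma_n(x;\cdot)$, $E_1=0$ and $E_2(z)=\Gamma_{n-1}(x^\circ;\lambda z)$. By (9),

$$|E_0-E_1|\le Cn|z|^3,\qquad|E_0-E_2|\le C|z|^3+C|\lambda-1|\,n|z|^3\le C|z|^3.$$

The rescaled copy $Y_2$ thus improves on the normal approximation by a factor of $n$. The work in this section is to transfer that improvement from transforms to $\rho$.

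Let $0\le s\le n^{-2/5}$, so that $ns^3\to0$. We have $|E_j(s+iu)|\le Cn(s^3+|u|^3)$. Hence there is a constant $u_0\in(0,z_0/4]$ such that, for large $n$ and each $j$,

$$M_j(s)\ge\tfrac12e^{\sigma^2s^2/2},\qquad|M_j(s+iu)|\le2e^{\sigma^2s^2/2-\sigma^2u^2/4}\quad\text{for }|u|\le u_0.\tag{11}$$

Let $N=N_n$ be the largest positive integer not exceeding $n^{1/4}$ such that $r\le1-n^{-1/4}$ on $[u_0/2,4N]$. Take $N_n=1$ if there is none, which happens for only finitely many $n$. Define

$$\varepsilon_n=N_n^{-2}.$$

Since $r$ is continuous and below one, $\varepsilon_n\to0$. We always have $\varepsilon_n\ge n^{-1/2}$, and $\varepsilon_n=O(n^{-1/2})$ if the noise is strongly nonlattice.

For $u_0\le|u|\le2N$, the estimate (10) bounds $|M_0(s+iu)|$ and $|M_2(s+iu)|$ by $\exp(Cn^{3/5}-n^{3/4}/C)$. The positive term accounts for centering. The normal transform is exponentially small in the same range. Thus, for large $n$ and each $j$,

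$$|M_j(s+iu)|\le n^{-3}\qquad\text{for }u_0\le|u|\le2N.\tag{12}$$

**Proposition 9** *For large $n$, we have $|\rho(Y_0)-\rho(Y_1)|\le C$ and $|\rho(Y_0)-\rho(Y_2)|\le C\varepsilon_n/\sqrt n$.*

*Proof.* Fix $j\in\{1,2\}$. Let $B=n$ if $j=1$ and $B=1$ if $j=2$, so that $|E_0-E_j|\le CB|z|^3$. Put

$$D=B/n+\varepsilon_n/\sqrt n.$$

It suffices to show $|\rho(Y_0)-\rho(Y_j)|\le CD$.

*Step 1: expected excess.* We claim that for all real $m$ and all $0\le s\le n^{-2/5}$, with $y=s\sigma$,

$$\big|\mathbb E[Y_0-m]_+-\mathbb E[Y_j-m]_+\big|\le CD(1+y)e^{y^2/2-sm}.\tag{13}$$

By continuity we may assume $s>0$. Fourier inversion gives

$$\psi(t):=[t]_+e^{-st}=\frac1{2\pi}\int\frac{e^{iut}}{(s+iu)^2}\,du,$$

and $\mathbb E[Y-m]_+=e^{-sm}\mathbb E[e^{sY}\psi(Y-m)]$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Split $\psi=\psi_1+\psi_2$ by inserting $\chi(u/N)$ and $1-\chi(u/N)$ into the integral.

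For $\psi_1$ we use (11), (12) and the inequality $|e^a-e^b|\le|a-b|\max\{|e^a|,|e^b|\}$. Its contribution to the left-hand side of (13) is at most $e^{-sm}$ times

$$\int_{-2N}^{2N}\frac{|M_0-M_j|(s+iu)}{|s+iu|^2}\,du\le CBe^{y^2/2}\int(s+|u|)e^{-\sigma^2u^2/4}du+\frac C{n^3}\le\frac{CB(1+y)}ne^{y^2/2}.$$

For $\psi_2$, the function $(1-\chi(u/N))(s+iu)^{-2}$ has $L^1$ norm at most $C/N$. Its second derivative has $L^1$ norm at most $C/N^3$. Two integrations by parts therefore give

$$|\psi_2(t)|\le\frac C{N(1+N^2t^2)}.$$

The Fejér kernel $N^{-1}\int_{-N}^N(1-|u|/N)e^{iut}du$ is nonnegative, and is at least $1/2$ for $|t|\le1/N$. So for every interval $I$ of length $2/N$ and each $l\in\{0,j\}$,

$$\mathbb E\big[e^{sY_l}\mathbf 1\{Y_l\in I\}\big]\le\frac2N\int_{-N}^N|M_l(s+iu)|\,du\le\frac{Ce^{y^2/2}}{N\sqrt n}.$$

Summing over a partition of the line into such intervals, we obtain

$$\mathbb E\big[e^{sY_l}|\psi_2(Y_l-m)|\big]\le \frac{Ce^{y^2/2}}{N^2\sqrt n}.$$

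This proves (13).

*Step 2: average value at risk.* Let $\beta=1/(2p)$. We claim that

$$|\mathrm{AVaR}_\alpha(Y_0)-\mathrm{AVaR}_\alpha(Y_j)|\le CD\alpha^{-\beta}\qquad\forall\,\alpha\in(0,1].\tag{14}$$

Both terms vanish at $\alpha=1$, so let $\alpha<1$. Let $(Y,Y')$ be the pair $(Y_0,Y_j)$ in either order. Let $m$ be a $(1-\alpha)$-quantile of $Y'$, so that $\mathrm P\{Y'>m\}\le\alpha$. By (1) and (13),

$$\mathrm{AVaR}_\alpha(Y)-\mathrm{AVaR}_\alpha(Y')\le CD\alpha^{-1}(1+y)e^{y^2/2-sm}.\tag{15}$$

If $\alpha>1/8$, taking $s=0$ proves the claim.

If $n^{-3/\beta}\le\alpha\le1/8$, choose $y\ge0$ with $e^{-y^2/2-2y}=8\alpha$. Then $y=O(\sqrt{\log n})$, so $s=y/\sigma$ is admissible for large $n$.

Tilt the law of $Y'$ by the density $e^{sY'}/\mathbb Ee^{sY'}$. By (9), the tilted mean is $y\sigma+O(n^{1/5})$ and the tilted variance is $\sigma^2+O(n^{3/5})$. By Chebyshev's inequality, the event $|Y'-y\sigma|<2\sigma$ has tilted probability at least $1/2$. Undoing the tilt and using (11),

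$$\mathrm P\{Y'>(y-2)\sigma\}\ge\tfrac14e^{y^2/2-y(y+2)}=2\alpha.$$

Therefore $m>(y-2)\sigma$, and $e^{y^2/2-sm}\le8\alpha e^{4y}$. The right-hand side of (15) is then at most

$$CD(1+y)e^{4y}\le CDe^{\beta y^2/2}\le CD\alpha^{-\beta}.$$

If $\alpha<n^{-3/\beta}$, we bound each term separately. Jensen's inequality gives $0\le\mathrm{AVaR}_\alpha(Y)\le s^{-1}\log(\mathbb Ee^{sY}/\alpha)$. With $s=1/\sigma$, this is at most

$$C\sqrt n\,\big(1+\log(1/\alpha)\big)\le C\sqrt n\,\alpha^{-\beta/2}\le Cn^{-1}\alpha^{-\beta}.$$

This proves (14).

*Step 3: general $\rho$.* Let $\zeta$ be uniform on $(0,1)$. Then $\zeta^{-\beta}\in L^p$ and $\mathrm{AVaR}_\alpha(\zeta^{-\beta})\ge\alpha^{-\beta}$. By (2), every $\nu\in\mathcal M$ satisfies

$$\int\alpha^{-\beta}\nu(d\alpha)\le\rho(\zeta^{-\beta})<\infty.$$

Integrating (14) and using (2) again completes the proof. □

**Corollary 10** *For every plan, every $n>k$ and every state $x$,*

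$$\rho\big(S_n(x)\big)=\mu_n(x)+\kappa\sqrt{v_n(x)}+O(1),\tag{16}$$

$$\rho\big(S_n(x)\big)-\rho\big(S_{n-1}(x^\circ)\big)=\mu_n(x)-\mu_{n-1}(x^\circ)+\frac{\theta_n}2\big(v_n(x)-\sigma_{n-1}^2\big)+O\Big(\frac{\varepsilon_n}{\sqrt n}\Big).\tag{17}$$

*Proof.* Bounded values of $n$ are covered by enlarging the constants. For large $n$, (16) follows from $\rho(Y_1)=\kappa\sigma$.

Let $\Pi=\rho(S_{n-1}(x^\circ))-\mu_{n-1}(x^\circ)$. Then $\rho(Y_2)=\lambda\Pi$, and $\Pi=\kappa\sigma_{n-1}+O(1)$ by (16). Also,

$$\lambda-1=\frac{v_n(x)-\sigma_{n-1}^2}{2\sigma_{n-1}^2}+O(n^{-2}).$$

Hence $\rho(Y_2)=\Pi+\frac12\theta_n(v_n(x)-\sigma_{n-1}^2)+O(1/n)$. Since $\rho(Y_0)=\rho(S_n(x))-\mu_n(x)$, Proposition 9 gives (17). □

By (17), a plan that minimizes the expected cost-to-go at every stage and state is already a multilevel solution with tolerances $O(n^{-1/2})$. An accuracy of $o(n^{-1/2})$ is thus what is needed to capture the effect of risk aversion.

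## 6 Analysis of the Entropic Recursion

We now show that the entropic recursion has the same expansion as (17). Its later stages use different parameters, so we must check that their influence fades.

**Proposition 11** *For every plan, every $n>k$ and every state $x$,*

$$U_n(x)-U_{n-1}(x^\circ)=\mu_n(x)-\mu_{n-1}(x^\circ)+\frac{\theta_n}2\big(v_n(x)-\sigma_{n-1}^2\big)+O(1/n).\tag{18}$$

*Proof.* We first show that $\operatorname{osc}U_n$ is bounded. Let $\bar\theta=\delta/(4k)$, and take $n$ so large that $\theta_n,\ldots,\theta_{n-k+1}\le\bar\theta$. Put $\Delta=\operatorname{osc}U_{n-k}$ and $X=U_{n-k}(x_{n-k})-\inf U_{n-k}$, so that $0\le X\le\Delta$. Monotonicity and the tower property give

$$U_n(x)-U_n(x')\le2k+\mathrm{Ent}_{\bar\theta}(X\mid x_n=x)-\mathbb E[X\mid x_n=x'].$$

The right-hand side is always at most $2k+\Delta$.

Suppose $\Delta\ge1/\bar\theta$, and let $q=(1-e^{-\bar\theta\Delta})/(\bar\theta\Delta)\le1$. By convexity, $e^{-\bar\theta(\Delta-X)}\le1-\bar\theta q(\Delta-X)$. Hence

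$$\mathrm{Ent}_{\bar\theta}(X\mid x)\le\Delta-q\big(\Delta-\mathbb E[X\mid x]\big).$$

Using $\mathbb E[X\mid x']\ge q\,\mathbb E[X\mid x']$ and (7), we find

$$U_n(x)-U_n(x')\le2k+\Delta-q\delta\Delta\le2k+\Delta-4k(1-e^{-1})<\Delta.$$

Thus $\operatorname{osc}U_n\le\max\{\operatorname{osc}U_{n-k},\,2k+1/\bar\theta\}$ for large $n$. Since $|U_n|\le n$ for all $n$, the oscillations are bounded.

We may therefore expand (5) in powers of $\theta_n$. For $n>k$, conditionally on $x_n=x$,

$$U_n(x)=\mathbb E\big[Z_n+U_{n-1}(x_{n-1})\big]+\frac{\theta_n}2\operatorname{Var}\big(Z_n+U_{n-1}(x_{n-1})\big)+O(1/n).$$

In particular $U_n-\mu_n=P_n(U_{n-1}-\mu_{n-1})+O(n^{-1/2})$, and (8) gives $\operatorname{osc}(U_n-\mu_n)=O(n^{-1/2})$.

Replacing $U_{n-1}$ by $\mu_{n-1}$ inside the variance thus changes that variance by $O(n^{-1/2})$. By the law of total variance, the result of this replacement is $v_n-P_nv_{n-1}$. Setting $g_n=U_n-\mu_n-\frac12\theta_{n+1}v_n$ for $n\ge k$, we obtain

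$$U_n-\mu_n-\tfrac12\theta_nv_n=P_ng_{n-1}+O(1/n).\tag{19}$$

Hence $g_n=P_ng_{n-1}+h_n$, where $h_n=\frac12(\theta_n-\theta_{n+1})v_n+O(1/n)$. Since $\operatorname{osc}v_n$ is bounded, $\operatorname{osc}h_n=O(1/n)$, and (8) gives $\operatorname{osc}g_n=O(1/n)$. We may therefore replace $P_ng_{n-1}$ by $g_{n-1}(x^\circ)$ in (19), which yields (18). □

*Proof of Proposition 6.* For $n>k$, subtract (18) from (17), applied to the plan modified to choose $a$ in state $x$ at stage $n$. The error is $O(\varepsilon_n/\sqrt n)$ because $\varepsilon_n\ge n^{-1/2}$. For $n\le k$, the left-hand side of (6) is at most $4k$. The required properties of $\varepsilon_n$ were established in Section 5. □

## 7 Optimal Values

### 7.1 The value of a stationary multilevel model

In a multilevel model, a small deviation at one stage may change the incentives at all earlier stages. Approximate solutions therefore need not, in general, have values close to those of exact solutions. We now show that they do for stationary data.

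In this subsection, suppose that $A_n$, $c_n$, $f_n$ and the law of $\xi_n$ do not depend on $n$.

Means and variances are nearly additive over time. Start from $x_{n+\ell}=x$ and let $B=Z_{n+\ell}+\cdots+Z_{n+1}$. Then for every $x'$,

$$\mu_{n+\ell}(x)=\mathbb EB+\mu_n(x')+O(1),\qquad v_{n+\ell}(x)=\operatorname{Var}B+v_n(x')+O(1).\tag{20}$$

The first relation holds because $\operatorname{osc}\mu_n$ is bounded. For the second, write

$$v_{n+\ell}(x)=\operatorname{Var}\big(B+\mu_n(x_n)\big)+\mathbb Ev_n(x_n).$$

By (7), $|\operatorname{Cov}(Z_{n+j},\mu_n(x_n))|\le C(1-\delta)^{\lfloor(j-1)/k\rfloor}$, and these bounds have a bounded sum.

For $\theta\ge0$, let

$$F_\ell(\theta)=\inf_{\pi,x}\big\{\mu_\ell(x)+\tfrac12\theta v_\ell(x)\big\}.$$

Splitting and concatenating plans in (20) gives $|F_{n+\ell}-F_n-F_\ell|\le C(1+\theta)$. By Fekete's lemma, the following limit exists and satisfies

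$$\Phi(\theta)=\lim_{\ell\to\infty}F_\ell(\theta)/\ell,\qquad|F_\ell(\theta)-\ell\Phi(\theta)|\le C(1+\theta).\tag{21}$$

The function $\Phi$ describes the long-run tradeoff between mean and variance, and does not involve $\rho$. It is concave, with slopes in $[\underline v/2,\overline v/2]$. Let $w$ be twice its right derivative, so that $w$ is nonincreasing with values in $[\underline v,\overline v]$. Define

$$\Lambda(v)=\int_0^v\frac{dz}{w(\kappa/\sqrt z)},\qquad V=\Lambda^{-1},\qquad W(T)=\int_0^T\Phi\Big(\frac\kappa{\sqrt{V(\tau)}}\Big)d\tau.\tag{22}$$

Both $\Lambda$ and $V$ are Lipschitz, and $\underline v\tau\le V(\tau)\le\overline v\tau$.

**Proposition 12** *Fix tolerances $\eta_n=o(n^{-1/2})$. For stationary data, every $\eta$-solution of the multilevel model or of the entropic recursion satisfies*

$$v_T(x)=V(T)+o(T),\qquad\rho\big(S_T(x)\big)=W(T)+o(\sqrt T).$$

*The errors are uniform over states, solutions, and all stationary problems with the same $(\rho,k,\delta,r,\eta)$.*

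*Proof.* By Corollary 7 it suffices to treat multilevel solutions. Let

$$e_n=\sup_{j\ge n}\big(\eta_j+\varepsilon_j/\sqrt j\big),$$

so that $1/n\le e_n=o(n^{-1/2})$. Fix a small $h>0$. Below, $n_h$ and $C_h$ may also depend on $h$ and $\eta$.

Consider a block of stages $n+1,\ldots,n+\ell$, where $n\ge n_h$ and $h^2n\le\ell\le2h^2n$. Put

$$\theta=\kappa/\sigma_n,\qquad\Delta\mu=\mu_{n+\ell}(x^\circ)-\mu_n(x^\circ),\qquad\Delta v=\sigma_{n+\ell}^2-\sigma_n^2.$$

*Step 1: each block is nearly optimal for a frozen parameter.* Let $J_j=\mu_j+\frac12\theta v_j$ and $d=e_n+\ell n^{-3/2}$. Within the block, $|\theta_j-\theta|\le C\ell n^{-3/2}$. Hence (3) and (17) give $J_j(x)\le J_j(x,a)+Cd$ for every decision $a$.

Since $\mu_{j-1}$ and $v_{j-1}$ have bounded oscillation, a second-order expansion and the law of total variance give

$$J_j(x,a)=\mathrm{Ent}_\theta\big(Z_j+J_{j-1}(x_{j-1})\mid x_j=x,\ a_j=a\big)+O(1/n).$$

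Let $B'$ be the cost of the block under any other plan, started at any state $x$. Iterating the last two relations along that plan, and using (9), we get

$$J_{n+\ell}(x)-\sup J_n\le\mathrm{Ent}_\theta(B')+C\ell d\le\mathbb EB'+\tfrac12\theta\operatorname{Var}B'+C\ell d.$$

The functions $J_j$ have bounded oscillation, and $1+\ell d\le Ch^2\ell\theta$ once $n_h$ is large. Taking the infimum over $B'$ and using (21) therefore yields

$$\Delta\mu+\tfrac12\theta\,\Delta v\le\ell\Phi(\theta)+Ch^2\ell\theta.\tag{23}$$

In the other direction, (20) and (21) give

$$\Delta\mu+\tfrac12\vartheta\,\Delta v\ge\ell\Phi(\vartheta)-Ch^2\ell\theta\qquad\forall\,\vartheta\in[0,2\theta].\tag{24}$$

*Step 2: the variance.* Subtract (23) from (24) with $\vartheta=(1\pm h)\theta$. By concavity of $\Phi$,

$$w\big((1+h)\theta\big)-Ch\le\Delta v/\ell\le w\big((1-h)\theta\big)+Ch.$$

In particular $\Delta v>0$ for small $h$. For $z\in[\sigma_n^2,\sigma_{n+\ell}^2]$ we have $(1-Ch^2)\theta\le\kappa/\sqrt z\le\theta$. Since $w$ is nonincreasing and bounded below, it follows for small $h$ that

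$$(1-Ch)\int_{\sigma_n^2}^{\sigma_{n+\ell}^2}\frac{dz}{w\big((1-h)\kappa/\sqrt z\big)}\le\ell\le(1+Ch)\int_{\sigma_n^2}^{\sigma_{n+\ell}^2}\frac{dz}{w\big((1+2h)\kappa/\sqrt z\big)}.$$

For $|t-1|\le2h$, a change of variables gives

$$\int_0^v\frac{dz}{w(t\kappa/\sqrt z)}=t^2\Lambda(v/t^2)=\Lambda(v)+O(hv).$$

Starting from $T$, repeatedly divide by $1+h^2$ and round down, stopping in $[n_h,2n_h]$. This partitions all but at most $2n_h$ stages into blocks of the required lengths. Summing over blocks gives $|\Lambda(\sigma_n^2)-n|\le Chn+C_h$ at every block endpoint $n$. Hence, at these endpoints,

$$|\sigma_n^2-V(n)|\le Chn+C_h.\tag{25}$$

*Step 3: the value.* Let $I_n=\mu_n(x^\circ)+\kappa\sigma_n$. Expanding the square root and using (23) and (24),

$$I_{n+\ell}-I_n=\Delta\mu+\tfrac12\theta\,\Delta v+O(\ell^2n^{-3/2})=\ell\Phi(\theta)+O(h^2\ell/\sqrt n).$$

By (25), for $\tau\in[n,n+\ell]$,

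$$\big|\theta-\kappa/\sqrt{V(\tau)}\big|\le Chn^{-1/2}+C_hn^{-3/2}.$$

Since $\Phi$ is Lipschitz, summing over blocks gives $|I_T-W(T)|\le Ch\sqrt T+C_h$.

Finally, $v_T(x)=\sigma_T^2+O(1)$, and $\rho(S_T(x))=I_T+O(1)$ by (16). As $h$ was arbitrary, both claims follow. □

### 7.2 Comparison with a constant entropic parameter

By Proposition 6, the multilevel planner's effective risk aversion is of order $n^{-1/2}$, and so grows as the horizon approaches. From the first stage's point of view, a constant parameter does at least as well, up to a bounded error. The next result does not require stationarity.

Let $\Theta$ be a geometric grid with ratio $1+T^{-1/4}$ covering the interval $[\kappa/\sqrt{\overline vT},\,\kappa/\sqrt{\underline vT}]$. It has $O(T^{1/4})$ points.

**Proposition 13** *Fix an initial state $x$. Suppose $(\pi^*,\theta^*)$ minimizes*

$$\mathrm{Ent}_\theta\big(S_T(x)\big)+\frac{\kappa^2}{2\theta}\tag{26}$$

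*over plans and over $\theta\in\Theta$. Then the value of $\rho(S_T(x))$ under $\pi^*$ exceeds its value under any other plan by at most a constant independent of $T$.*

*Proof.* We may assume that $T$ is large. Take any plan, and write $\mu=\mu_T(x)$ and $\sigma^2=v_T(x)$. By (9), for $\theta\in\Theta$ the expression (26) equals

$$\mu+\frac{\theta\sigma^2}2+\frac{\kappa^2}{2\theta}+O(1)=\mu+\kappa\sigma\cosh\big(\log(\theta\sigma/\kappa)\big)+O(1).$$

Some grid point has $|\log(\theta\sigma/\kappa)|\le T^{-1/4}$. The minimum over $\Theta$ is thus $\mu+\kappa\sigma+O(1)$, which equals $\rho(S_T(x))+O(1)$ by (16). Minimizing over plans proves the claim. □

Minimizing (26) requires one ordinary entropic dynamic program per grid point. This is the method of Hau et al. (2023) for entropic value-at-risk. Proposition 13 adds that, when it is run at tail level $e^{-\kappa^2/2}$, the method has bounded error for $\rho$ among Markov plans.

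**Corollary 14** *For a fixed stationary problem, every exact multilevel solution has value*

$$T\Phi(0)+\kappa\sqrt{w(0)T}+o(\sqrt T),$$

*and is within $o(\sqrt T)$ of the best plan. Here the errors may depend on the problem.*

*Proof.* As $\theta\to0$, we have $w(\theta)\to w(0)$ and $\Phi(\theta)=\Phi(0)+\frac12w(0)\theta+o(\theta)$. Substituting in (22) and applying Proposition 12 gives the stated value.

For any other plan, put $\theta=\kappa/\sqrt{v_T(x)}$, which is of order $T^{-1/2}$. By (16) and (21), its risk is at least $T\Phi(\theta)+\kappa^2/(2\theta)-C$. The expansion of $\Phi$ and the arithmetic–geometric mean inequality bound this below by $T\Phi(0)+\kappa\sqrt{w(0)T}-o(\sqrt T)$. □

## 8 Examples

### 8.1 An insurance problem

The uniformity in Proposition 12 lets us treat problems in which the price of reducing risk is comparable to its benefit over the given horizon. In such problems the modeling approaches differ substantially.

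Consider a single state. Let $\xi_n$ be uniform on $[-1/4,1/4]$, with standard deviation $\bar\sigma$. At each stage the planner either bears the cost $3\xi_n$, or buys insurance and pays $g+\xi_n$, where $0\le g\le3/4$. Assumptions 3 and 4 hold with parameters independent of $g$, and

$$\Phi(\theta)=\min\big\{g+\tfrac12\theta\bar\sigma^2,\ \tfrac92\theta\bar\sigma^2\big\}.$$

Take $g=b\kappa\bar\sigma/\sqrt T$ for a fixed $b>0$. In (22), $V$ has slope $\bar\sigma^2$ up to $\tau_0=16T/b^2$, and slope $9\bar\sigma^2$ thereafter. Hence

$$\frac{W(T)}{\kappa\bar\sigma\sqrt T}=\begin{cases}b+1,&b\le4,\\[2pt]16/b+\sqrt{9-128/b^2},&b>4.\end{cases}$$

The alternatives are easy to evaluate. By (16), a plan that insures at $j$ stages has risk $gj+\kappa\bar\sigma\sqrt{9T-8j}+O(1)$. The main term is concave in $j$, so the best normalized value is $\min\{b+1,3\}$ in the limit. The risk-neutral plan never insures. The model that nests $\rho$ itself insures at every stage whenever $g<2\rho(\xi_n)$.

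Table 1: Limit of $\rho(S_T)/(\kappa\bar\sigma\sqrt T)$ under the plan produced by each model.

| $b$ | Multilevel | Entropic recursion | Constant entropic | Risk neutral | Nested $\rho$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 2 | 3 | 2 |
| 4 | 5 | 5 | 3 | 3 | 5 |
| 16 | $1+\sqrt{8.5}$ | $1+\sqrt{8.5}$ | 3 | 3 | 17 |

Table 1 applies to every $\rho$ satisfying Assumption 1. Of the four alternatives, only the entropic recursion reproduces the multilevel value in every row. The second row shows that the multilevel solution can lose order $\sqrt T$ against the plan of Proposition 13.

If instead $g\in(0,2\rho(\xi_n))$ is fixed, the nested plan has risk of order $T$. The multilevel solution then has risk $3\kappa\bar\sigma\sqrt T+o(\sqrt T)$, by Corollary 14.

### 8.2 Sharpness of the main result

Take $\rho=\mathrm{MSD}_\gamma$, so that $\rho(Y)=\frac\gamma2\mathbb E|Y|$ for centered $Y$. In each example there are two decisions at stage $n$ and no choices afterwards. The $\xi_j$ are as above.

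*The rate $1/n$ cannot be improved.* Let the later costs be $\xi_j$. Let the two decisions cost $\xi_n+X$ and $\xi_n-X$, where $X$ is independent, $|X|\le1/2$, $\mathbb EX=0$ and $\mathbb EX^3\ne0$. The noise is strongly nonlattice. By symmetry the two values of $Q_n$ coincide. The two values of $H_n$ differ by $\frac13\theta_n^2\mathbb EX^3+O(\theta_n^3)$, which is of exact order $1/n$.

*Assumption 4 cannot be weakened to linear growth of the variance.* Let the later costs be independent fair signs, and let $n$ be even, so that their sum $S$ is odd. Let the two decisions cost $0$ and an independent fair sign $X$. Since $|S|\ge1$, we have $\mathbb E|S+X|=\mathbb E|S|$, and the values of $Q_n$ coincide. The values of $H_n$ differ by $\theta_n^{-1}\log\cosh\theta_n$, which is of exact order $n^{-1/2}$.

*Assumption 3 cannot be dropped.* Let both decisions cost $\xi_n$ and lead to different absorbing states. The later costs are $\xi_j$ in the state $x^\circ$ and $3\xi_j$ in the other. Applying (16) to each branch separately, the values of $Q_n$ differ by $2\kappa\bar\sigma\sqrt n+O(1)$. The values of $H_n$ differ by

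$$\sum_{j<n}\big(4\bar\sigma^2\theta_j+O(\theta_j^2)\big)=8\kappa\bar\sigma\sqrt n+O(\log n).$$

## 9 Modeling Implications and Concluding Remarks

For long problems satisfying our assumptions, a modeler who prefers a coherent risk measure has two single-level options. Both depend on that measure only through $\kappa$.

If each future decision must be defensible under the same risk measure, the recursion of Definition 5 is appropriate. With strongly nonlattice noise, the planner at stage $n$ can gain only $O(1/n)$ by deviating from it, and these bounds sum to $O(\log T)$ over the horizon. If only the first-stage risk matters, Proposition 13 gives a plan within a constant of the best Markov plan.

The results have limits. They say little about the last few stages, and so do not conflict with the three-stage hardness results of Eckstein et al. They remove the multilevel structure, but not the usual cost of dynamic programming in large state spaces. They also do not cover solutions that break ties according to past history, or compare Markov plans with history-dependent precommitted ones.

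Two questions seem worth pursuing. One is whether history-dependent tie-breaking can change the limit. The other is what replaces the entropic recursion when part of the state mixes only on the time scale of the whole horizon.
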